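# A short proof for min-wise sampling from skewed data streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of element-attribute pairs reveals, in arbitrary order, a set of attributes for each of $n$ elements. Suppose that there are $O(n)$ attributes, that the set sizes are Zipfian with parameter $z>1$, and that $k\ge n^\beta$ for a constant $\beta>0$. Kutzkov showed how to estimate the Jaccard similarities among the $k$ largest sets in one pass, with relative error $\varepsilon$ above a threshold $\tau$ and failure probability $\delta$. His proof distributes the elements among buckets, and it relies on load bounds for tabulation hashing and on approximately min-wise independent families.

We give an elementary proof that needs none of these tools. It uses ordinary hash-based subsampling with a cap per element and a cap on the whole sample, and the inequalities of Markov, Chebyshev and Hoeffding. The space is $O(\frac{k}{\tau\varepsilon^2}\log^2\frac k\delta\log n)$ bits. This is the bound that the original analysis leads to, without its dependence on the number of elements that share an attribute.

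## 1 Introduction

The Jaccard similarity $|X\cap Y|/|X\cup Y|$ of two sets can be estimated from small samples. Broder [3] orders the universe at random and keeps the first $s$ members of each set. The two samples determine the first $s$ members of $X\cup Y$, and the fraction of these that lie in $X\cap Y$ is the estimate. Thorup [13] proved that an order given by a pairwise independent hash function is good enough. Bar-Yossef et al. [1] had shown the corresponding fact for counting distinct elements.

When many sets arrive interleaved, we may be unable to afford a sample of each, and we do not know in advance which sets will become large. Kutzkov [11] obtained samples of the $k$ largest sets under a Zipfian assumption. His algorithm follows the frequent items sketches, whose behaviour on skewed data was analyzed in [6, 7]: it hashes the sets to $O(k)$ buckets and samples within each bucket. The proof has four ingredients:

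1. isolating each large set from the other large sets and from most of the small ones;
2. bounding the number of sets in a bucket that share an attribute, by a theorem of Pătraşcu and Thorup [12];
3. analyzing the samples, using the min-wise independent families of Feigenblat, Porat and Shiftan [8];
4. amplifying over two families of hash functions.

We know of no other proof of the theorem. Thorup's result can replace the families in the third step, but this leaves the other three steps in place.

The proof below removes the buckets. The first two steps are replaced by a deterministic observation (Lemma 2) and one application of Markov's inequality, and a single amplification suffices. For the estimator we use Thorup's two-threshold argument, which we prove in full (Lemma 1).

Samples with both a local cap and a global budget have been used by Gibbons [9] and by Bateni, Esfandiari and Mirrokni [2]. They cap the number of records per hashed value, whereas we hash one coordinate of a pair and cap the other. Ting [14] studies combinations of such threshold rules in general. Treating the $k$ largest items separately from the tail is standard [6, 7].

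**Problem statement and bounds.** For a stream $S$ of pairs $(e,a)$, let $A_e$ be the set of attributes that appear with the element $e$. After one pass we are given two of the $k$ elements with the largest sets, and we must estimate the similarity $J$ of those sets. If $J\ge\tau$, the relative error must be at most $\varepsilon$. If $J<\tau$, the answer must be at most $(1+\varepsilon)\tau$. The allowed failure probability is $\delta$. Under the assumptions in the abstract, the bounds of [11, Theorem 1] are

$$
O\Big(\log^2\frac k\delta\,\log\frac1{\tau\varepsilon}\Big)\ \text{time per pair},\qquad
O\Big(\frac{k+\ell}{\tau\varepsilon^2}\log^2\frac k\delta\,\log n\Big)\ \text{bits},
\tag{1}
$$

where $\ell$ is the largest number of elements with a common attribute.

The statement in our copy of [11] displays $1/\varepsilon$ in place of $1/(\tau\varepsilon^2)$, and $k/\varepsilon$ in place of $k/\delta$. We treat these as misprints. The proof there uses $O(\log^2\frac k\delta)$ copies of $O(s(k+\ell)\log n)$ bits each, and its error bound $1/(\varepsilon^2Js)$ calls for a sample size $s=\Theta(1/(\tau\varepsilon^2))$. This gives (1). At the end of Section 4 we show that no algorithm achieves the space bound with $1/\varepsilon$, even for constant $\tau$ and $\delta$.

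## 2 Notation

There are $n\ge2$ elements, and the attributes form the set $A=\{0,\dots,m-1\}$ with $m=O(n)$. The stream is fixed before the algorithm makes its random choices, and it may repeat pairs. We write $J(u,v)=|A_u\cap A_v|/|A_u\cup A_v|$, with the convention $0/0=0$. Operations on words of $O(\log n)$ bits take constant time. Logarithms in asymptotic bounds are taken to be at least 1.

**Hashing.** Fix a prime $P$ with $m\le P\le 2m$. Following Carter and Wegman [4], let

$$\pi(a)=(ca+d)\bmod P,$$

where $c\in\{1,\dots,P-1\}$ and $d\in\{0,\dots,P-1\}$ are independent and uniform. For $a\ne a'$, the pair $(\pi(a),\pi(a'))$ is uniform among the pairs of distinct residues. For $X\subseteq A$, let $\min_s(X)$ consist of the $s$ members of $X$ with the smallest values of $\pi$, or of all of $X$ if $|X|\le s$.

To avoid rounding, the analysis uses $h(a)=(\pi(a)+\xi_a)/P$, where the $\xi_a$ are uniform in $[0,1)$ and independent of each other and of $\pi$. The algorithm never computes $h$. Each $h(a)$ is uniform in $[0,1)$, and $h$ orders the attributes exactly as $\pi$ does. An attribute $a$, or a pair $(e,a)$, is *below* $p$ if $h(a)<p$. Let $X(p)$ be the number of members of $X$ below $p$. For $0\le p\le1$,

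$$
\operatorname{Var}[X(p)]\le\mathbb E[X(p)]=p|X|. \tag{2}
$$

Indeed, the numbers $w_i=\Pr[h(a)<p\mid\pi(a)=i]$ do not depend on $a$ and sum to $Pp$, so $\sum_i w_i^2\ge Pp^2$. Two distinct attributes are therefore both below $p$ with probability

$$\frac{(Pp)^2-\sum_iw_i^2}{P(P-1)}\le p^2 .$$

Hence no covariance between distinct indicators in $X(p)$ is positive, and (2) follows.

**Skewed distribution.** The frequency of $e$ is $|A_e|$. Let $f_1\ge\dots\ge f_n$ be the frequencies, and let $Top_k$ consist of the first $k$ elements in this order, with ties broken arbitrarily. These elements and their pairs are *heavy*, and all others are *light*. There are $F=\sum_{i>k}f_i$ distinct light pairs.

Frequencies are integers, so we allow some slack in Zipf's law. We call them *Zipfian with parameter $z$* if, for some $C>0$, every nonzero $f_i$ is within a factor 2 of $Ci^{-z}$. This includes the exact law and its rounded versions. For $i>k$ we then have $f_i\le4(k/i)^zf_k$, so for $z>1$,

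$$
F\le4f_k\int_k^n(k/x)^z\,dx\le4kf_k\min\Big\{\frac1{z-1},\,\ln n\Big\}. \tag{3}
$$

## 3 The algorithm

Plain subsampling keeps all pairs below some threshold. As Kutzkov points out, a threshold large enough for the element of rank $k$ takes far too many pairs from the elements of highest frequency. We prevent this directly, by letting no element keep more than $s$ pairs. The heavy elements then occupy at most $ks$ places, whichever they turn out to be. We do not need to know the right threshold either: we allow $M$ pairs in total and discard a pair of largest hash value when this budget is exceeded.

Figure 1 describes one copy of the algorithm. Its state is a set $Q$ of pairs, and $Q_e=\{a:(e,a)\in Q\}$.

> **CappedSample**
>
> **Input:** stream $S$, hash function $\pi$, cap $s$, budget $M$
>
> Start with $Q=\emptyset$. For each $(e,a)$ in $S$:
>
> 1. Add $(e,a)$ to $Q$, unless it is already there.
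> 2. If $|Q_e|>s$, delete the pair of $e$ whose attribute has the largest value of $\pi$.
> 3. If $|Q|>M$, delete a pair of $Q$ whose attribute has the largest value of $\pi$.
>
> **Estimate**
>
> **Input:** elements $u$ and $v$
>
> Let $D=\min_s(Q_u\cup Q_v)$, and return $|D\cap Q_u\cap Q_v|/|D|$.

*Figure 1: One copy of the algorithm.*

We run $t$ copies with independent hash functions and answer a query with the median of their estimates. Given an integer $\rho\ge1$ such that $F\le\rho kf_k$, we set

$$
s=\Big\lceil\frac{256}{\tau\varepsilon^2}\Big\rceil,\qquad M=ks+16\rho ks,
$$

and let $t$ be the least odd integer with $t\ge8\ln(k^2/\delta)$.

## 4 Analysis

The first lemma concerns the estimate we would obtain if nothing were lost to the budget. The argument is Thorup's [13, Section 2].

**Lemma 1.** *Let $I\subseteq U\subseteq A$ with $U\neq\emptyset$. Put $J=|I|/|U|$, $\mu=\max\{J,\tau\}$ and $B=\min_s(U)$. With probability at least $7/8$, every member of $B$ is below $2s/|U|$ and*

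$$\Big|\frac{|B\cap I|}{|B|}-J\Big|\le\varepsilon\mu .$$

**Proof:** If $|U|\le s$, then $B=U$ and both claims always hold. Otherwise $|B|=s$. Put $p=(1-\varepsilon/2)s/|U|$ and $q=(1+\varepsilon/2)s/|U|$, and consider the four inequalities

$$
U(p)\le s,\qquad U(q)\ge s,\qquad I(p)\ge(J-\varepsilon\mu)s,\qquad I(q)\le(J+\varepsilon\mu)s .
$$

The first says that $B$ contains every member of $U$ below $p$. The second says that all of $B$ is below $q$, and hence below $2s/|U|$. Together they give $I(p)\le|B\cap I|\le I(q)$, so the four inequalities imply both claims. It remains to show that each fails with probability at most $1/32$.

If $q>1$, the two inequalities involving $q$ always hold, since $U(q)=|U|>s$ and $I(q)\le q|I|=(1+\varepsilon/2)Js$. In all other cases (2) applies. The counts for $U$ have means $(1\pm\varepsilon/2)s$, and those for $I$ have means $(1\pm\varepsilon/2)Js$. Let $\lambda=1$ for $U$ and $\lambda=\mu$ for $I$. Each count has variance at most $2\lambda s$, and it must deviate from its mean by at least $\varepsilon\lambda s/2$ to violate its inequality. By Chebyshev's inequality this has probability at most

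$$
\frac{2\lambda s}{(\varepsilon\lambda s/2)^2}\le\frac{8}{\varepsilon^2\tau s}\le\frac1{32}.\qquad\square
$$

The second lemma identifies pairs that survive. It holds for every hash function and every arrival order.

**Lemma 2.** *Suppose that at most $M-ks$ distinct light pairs are below $\theta$. Then at the end of the stream, $Q$ contains every pair $(e,a)$ below $\theta$ with $a\in\min_s(A_e)$.*

**Proof:** Such a pair enters $Q$ when it arrives. Step 2 cannot delete it, because fewer than $s$ attributes of $e$ precede $a$. If step 3 deleted it, then $Q$ would at that moment hold more than $M$ pairs, all below $\theta$. By step 2, at most $ks$ of them are heavy. So more than $M-ks$ are light, a contradiction. $\square$

We can now prove Kutzkov's theorem, with $k$ in place of $k+\ell$ in (1).

**Theorem 1.** *Let $S$ be a stream over $n$ elements and $O(n)$ attributes whose frequencies are Zipfian with parameter $z>1$. Let $n^\beta\le k\le n$ for a constant $\beta>0$, and let $\varepsilon,\delta,\tau\in(0,1)$. There is a one-pass algorithm whose estimates $\hat J(u,v)$ satisfy the following with probability at least $1-\delta$, simultaneously for all $u,v\in Top_k$.*

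- *If $J(u,v)\ge\tau$, then $(1-\varepsilon)J(u,v)\le\hat J(u,v)\le(1+\varepsilon)J(u,v)$.*
- *If $J(u,v)<\tau$, then $\hat J(u,v)\le(1+\varepsilon)\tau$.*

*In the worst case, the algorithm takes $O(\log^2\frac k\delta\log\frac1{\tau\varepsilon})$ time per pair and uses $O(\frac{k}{\tau\varepsilon^2}\log^2\frac k\delta\log n)$ bits. Neither the algorithm nor the implied constants depend on $z$.*

**Proof:** By (3) we may take $\rho=\lceil4\ln n\rceil$. Fix $u,v\in Top_k$, and put $U=A_u\cup A_v$, $I=A_u\cap A_v$ and $J=J(u,v)$. Call an estimate *good* if it is within $\varepsilon\max\{J,\tau\}$ of $J$. A good estimate meets both requirements. If $U$ is empty, every copy returns $J=0$, so assume that it is not.

Consider one copy, and let $B=\min_s(U)$ and $\theta=2s/|U|$. Since $|U|\ge f_k$, the expected number of distinct light pairs below $\theta$ is at most $\theta F\le2\rho ks$. By Markov's inequality, their number exceeds $16\rho ks=M-ks$ with probability at most $1/8$. Hence, with probability at least $3/4$, the conclusions of both lemmas hold.

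Suppose they do. Every member of $B\cap A_u$ is below $\theta$ by Lemma 1, and it belongs to $\min_s(A_u)$ because $A_u\subseteq U$. The same is true for $v$. Lemma 2 therefore gives

$$
B\cap A_u\subseteq Q_u\subseteq A_u,\qquad B\cap A_v\subseteq Q_v\subseteq A_v .
$$

It follows that $\min_s(Q_u\cup Q_v)=B$ and $B\cap Q_u\cap Q_v=B\cap I$. The copy returns $|B\cap I|/|B|$, which is good by Lemma 1.

The median is good unless at least half of the $t$ independent estimates are not. By Hoeffding's inequality [10], this has probability at most $\exp(-2t(1/4)^2)\le\delta/k^2$. A union bound over $u$ and $v$ proves the guarantee.

For the complexity, store each $Q$ in two balanced search trees. The first is ordered by $(e,\pi(a))$, records subtree sizes, and serves steps 1 and 2. The second is ordered by $(\pi(a),e)$ and serves step 3. An update takes $O(\log M)$ time. Each hash function takes $O(\log n)$ bits, and so does each tree node, since $|Q|\le nm$. The $t$ copies thus need

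$$
O\Big(\log\frac k\delta\,\log(\rho ks)\Big)\ \text{time per pair},\qquad
O\Big(\rho ks\log\frac k\delta\,\log n\Big)\ \text{bits}. \tag{4}
$$

Finally, $k\ge n^\beta$ gives $\rho=O(\log k)$, and so $\log(\rho ks)=O(\log k+\log\frac1{\tau\varepsilon})$. The stated bounds follow. $\square$

**On the Zipfian assumption.** Up to (4), the proof uses only that $F\le\rho kf_k$. The guarantee and the bounds (4) therefore hold for every $1\le k\le n$ and every frequency distribution, provided the algorithm is given such a $\rho$. For Zipfian frequencies with a fixed and known $z>1$, inequality (3) allows $\rho=\lceil4/(z-1)\rceil$. The condition $k\ge n^\beta$ is then unnecessary. With constants depending on $z$, the time per pair becomes $O(\log\frac k\delta\log\frac k{\tau\varepsilon})$ and the space becomes $O(\frac k{\tau\varepsilon^2}\log\frac k\delta\log n)$ bits.

**On the dependence on $\varepsilon$.** This paragraph justifies the reading (1) and is not needed for Theorem 1. We show that $O(\frac{k+\ell}\varepsilon\log^2\frac k\varepsilon\log n)$ bits cannot suffice.

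Let Alice and Bob hold $x,y\in\{0,1\}^n$ at Hamming distance $\Delta$. Chakrabarti and Regev [5] proved that distinguishing $\Delta\le n/2-\sqrt n$ from $\Delta>n/2+\sqrt n$ with error probability at most $1/3$ requires $\Omega(n)$ bits of communication.

Alice streams an element $u$ with the attributes $(j,x_j)$ for $1\le j\le n$, together with $3n$ attributes that no other element has. She sends the algorithm's memory to Bob. He streams an element $v$ with the attributes $(j,y_j)$, and then, for each $3\le i\le n$, an element with $\lfloor4n/i^2\rfloor$ new attributes. The frequencies are $f_i=\lfloor4n/i^2\rfloor$, which are Zipfian with $z=2$. Moreover $m\le7n$, $\ell\le2$, and

$$J(u,v)=\frac{n-\Delta}{4n+\Delta}.$$

Take $k=\lceil n^{1/4}\rceil$, $\tau=1/9$, $\delta=1/3$ and $\varepsilon=1/(2\sqrt n)$. If $\Delta>n/2$, then $J(u,v)<\tau$, and a correct answer is at most $(1+\varepsilon)\tau$. If $\Delta\le n/2-\sqrt n$, then $J(u,v)\ge(1+4\varepsilon)\tau$, and a correct answer is at least $(1-\varepsilon)(1+4\varepsilon)\tau>(1+\varepsilon)\tau$. Bob can tell the two cases apart, so the algorithm uses $\Omega(n)$ bits. The bound in question would be $O(n^{3/4}\log^3n)$.

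## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, L. Trevisan. Counting distinct elements in a data stream. RANDOM 2002.

[2] M. Bateni, H. Esfandiari, V. Mirrokni. Almost optimal streaming algorithms for coverage problems. SPAA 2017. arXiv:1610.08096.

[3] A. Z. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[4] J. L. Carter, M. N. Wegman. Universal classes of hash functions. J. Comput. Syst. Sci. 18, 1979.

[5] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. STOC 2011. arXiv:1009.3460.

[6] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[7] G. Cormode, S. Muthukrishnan. Summarizing and mining skewed data streams. SDM 2005.

[8] G. Feigenblat, E. Porat, A. Shiftan. Exponential time improvement for min-wise based algorithms. SODA 2011.

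[9] P. B. Gibbons. Distinct sampling for highly-accurate answers to distinct values queries and event reports. VLDB 2001.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

[11] K. Kutzkov. Min-wise independent sampling from skewed data streams. Manuscript, IT University of Copenhagen.

[12] M. Pătraşcu, M. Thorup. The power of simple tabulation hashing. J. ACM 59, 2012.

[13] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. STOC 2013. arXiv:1303.5479.

[14] D. Ting. Adaptive threshold sampling. SIGMOD 2022. arXiv:1708.04970.
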